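# Lower Bounds for All-Pairs Front-Door Adjustment in Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wienöbst, van der Zander, and Liśkiewicz showed that a front-door set for a given treatment and outcome can be found in linear time. Screening all pairs of a causal graph with $n$ vertices and $m\ge n$ edges in this way takes time $O(n^2m)$. We prove that monotone circuits cannot improve polynomially on this repetition. They need $n^2m/\mathrm{polylog}\,n$ gates for $m=n^{1+1/r}$ and every integer $r\ge1$, and $n^{3-\varepsilon}$ gates for $m=O(n)$. The same exponents hold for combinatorial algorithms under the combinatorial $k$-clique conjecture.

Competing criteria do allow work to be shared. For all pairs in which the treatment is an ancestor of the outcome, we decide the existence of a back-door set in time $O(n^2\sqrt m)$. We decide the existence of any set that makes the front-door formula valid in time $O(\min\{n^3,n^{3/2}m\})$. Both exponents are matched by lower bounds of the same two kinds. When the edges leaving unobserved vertices form a forest, monotone circuits attain the back-door bound, which separates the front-door from the back-door criterion unconditionally in that model. The lower bounds do not cover algebraic algorithms, which we show to be faster for the front-door criterion on dense graphs.

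## 1 Introduction

A causal graph usually serves more than one research question. A model of a gene network or a cohort study has many candidate treatments $X$ and outcomes $Y$, and one wants to know which effects $P(y\mid do(x))$ can be estimated although some variables are unobserved. The classical tools are the back-door (BD) and front-door (FD) criteria of Pearl (1995).

For one pair, their complexity is settled. BD sets can be found in linear time (van der Zander, Liśkiewicz, and Textor 2019). Jeong, Tian, and Bareinboim (2022) gave a polynomial-time algorithm for FD sets. Wienöbst, van der Zander, and Liśkiewicz (2024) reached linear time and concluded that FD adjustment is computationally no harder than BD adjustment. The generalized front-door (GFD) criterion of Wu and Robeva (2026) also has linear-time algorithms (van der Zander, Mohammadi, and Liśkiewicz 2026). A GFD set exists exactly when some set makes the front-door formula valid (Freni, Henckel, and Weichwald 2026, Theorem 3.5 and Corollary 4.11).

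Reading the input already takes linear time, so further gains must come from sharing work between queries. Wienöbst et al. (2024) name repeated calls for many pairs as a setting in which speed matters. There, the size of the input and output gives only an $\Omega(n^2)$ bound, while repetition costs $O(n^2m)$. We study how much of this gap can be closed. For comparison, we include the criterion of Tian and Pearl (2002), abbreviated TP, which applies whenever one of the other three does.

| Criterion | Time for all pairs | Exponent for $m=n^{1+\mu}$ | Matching lower bound for |
|---|---|---|---|
| FD | $O(n^2m)$, by repetition | $3+\mu$ | $\mu=1,\frac12,\frac13,\dots$; and $\mu=0$ up to $n^\varepsilon$ |
| GFD | $O(\min\{n^3,n^{3/2}m\})$, new | $\min\{3,\frac52+\mu\}$ | rational $\mu\in[0,1]$ |
| BD | $O(n^2\sqrt m)$, new | $\frac52+\frac\mu2$ | rational $\mu\in[0,1]$ |
| TP | $O(nm)$, immediate | $2+\mu$ | rational $\mu\in(0,1]$ |

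*Table 1: Deciding a criterion for all pairs with $X$ an ancestor of $Y$. The lower bounds are unconditional for monotone circuits and conditional for combinatorial algorithms.*

We obtain three results:

- In the two models of Table 1 and at the listed densities, the FD algorithm of Wienöbst et al. is essentially optimal even when its cost is amortized over all pairs (Theorem 1).
- The BD and GFD criteria admit polynomially faster algorithms, with exponents that are optimal in the same sense (Theorems 2 and 3).
- If the edges leaving unobserved vertices form a forest, FD requires polynomially larger monotone circuits than BD at every density (Corollary 1).

The closest earlier lower bounds that we know concern graph transformations: extending partially directed graphs (Wienöbst, Bannach, and Liśkiewicz 2021), and moralization and latent projection (Wienöbst, Weichwald, and Henckel 2025). Henckel, Würtzen, and Weichwald (2024) share work between pairs when verifying prescribed adjustment sets in fully observed graphs. Our FD construction uses the encoding of cliques as cycles due to Lincoln, Vassilevska Williams, and Williams (2018). The additional ingredient is a gadget that lets the outcome switch confounding paths on and off.

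Several hypotheses about unrestricted algorithms, including the hyperclique and $k$-clique hypotheses, were reported refuted in 2026 (Fischer 2026; see the overview in arXiv:2612.27091). Our circuit bounds use no hypothesis.

## 2 Preliminaries

Let $G=(\mathbf V,\mathbf E)$ be a DAG with observed vertices $\mathbf R$. We assume $m\ge n$; otherwise, read $n$ for $m$. We write $\mathit{Pa},\mathit{Ch},\mathit{An},\mathit{De}$ for parents, children, ancestors, and descendants. Each vertex is its own ancestor and descendant. The graphs $G_{\overline{\mathbf S}}$ and $G_{\underline{\mathbf S}}$ lack the edges into and out of $\mathbf S$, respectively.

For distinct $X,Y\in\mathbf R$, a set $\mathbf Z\subseteq\mathbf R\setminus\{X,Y\}$ is

- an *FD set* if **FD(1)** it intercepts all directed paths from $X$ to $Y$, **FD(2)** $(\mathbf Z\perp X)_{G_{\underline X}}$, and **FD(3)** $(\mathbf Z\perp Y\mid X)_{G_{\underline{\mathbf Z}}}$;
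- a *GFD set* if FD(2) holds and $(X\perp Y\mid\mathbf Z)_{G_{\overline X}}$;
- a *BD set* if $\mathbf Z\cap\mathit{De}(X)=\emptyset$ and $(X\perp Y\mid\mathbf Z)_{G_{\underline X}}$.

We use two standard facts. First, a path that is open given $\mathbf Z$ consists of ancestors of its endpoints and of $\mathbf Z$. Second, $\mathbf Z$ d-separates $X$ and $Y$ if and only if it separates them in the moral graph of $\mathit{An}(\{X,Y\}\cup\mathbf Z)$ (Lauritzen et al. 1990).

An edge is *hidden* if its tail is unobserved. The *districts for $Y$* are the connected components formed by the hidden edges on $\mathit{An}(Y)$, ignoring directions. We write $\mathbf D_Y(V)$ for the district of $V$. The *TP criterion* holds if $\mathbf D_Y(X)$ contains no child of $X$.

If $X\notin\mathit{An}(Y)$, then $P(y\mid do(x))=P(y)$ and no adjustment is needed. We therefore say that $(X,Y)$ *fails* a criterion if $X\in\mathit{An}(Y)$ and the criterion cannot be satisfied. The *all-pairs problem* is to determine the failing pairs.

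**Models of computation.** A *host* is a DAG with a set of observed vertices. It is a *forest host* if its hidden edges form an undirected forest. A *monotone circuit* for a host has one input bit per edge, specifying a subgraph. It uses constants and binary AND and OR gates, and has one output per pair, indicating whether the pair fails in that subgraph. Failure is preserved by adding edges, so such circuits exist. They may depend arbitrarily on the host and may share any intermediate result between pairs.

We rely on the theorem of Alon and Boppana (1987): *for fixed $k\ge3$, monotone circuits that detect a $k$-clique in an $N$-vertex graph have $\Omega(N^k/\log^kN)$ gates.*

The *combinatorial $k$-clique conjecture* states that, for no $k\ge 3$ and $\delta>0$, a combinatorial algorithm detects $k$-cliques in time $O(N^{k-\delta})$ (see Abboud, Backurs, and Vassilevska Williams 2015). Here "combinatorial" is the customary informal term that excludes techniques such as fast matrix multiplication.

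**Definition 1.** A criterion is *$\tau$-hard at density $\mu$* if both of the following hold.

- **(M)** For all large $n$, some forest host with at most $n$ vertices and at most $n^{1+\mu}$ edges requires monotone circuits of size $\Omega(n^\tau/\mathrm{polylog}\,n)$.
- **(C)** There is a $k$ such that, for every $\varepsilon>0$, an $O(n^{\tau-\varepsilon})$ all-pairs algorithm for DAGs with at most $n^{1+\mu}$ edges yields an $O(N^{k-\delta})$ algorithm for $k$-clique with $\delta>0$. The reduction only enumerates tuples of vertices, so it preserves being combinatorial.

## 3 A Lower Bound for Front-Door Adjustment

We begin with a description of the failing pairs. It reverses the search for forbidden vertices of Wienöbst et al. (2024) and collects the vertices that are forced onto the treatment's side.

For $X\in\mathit{An}(Y)$, the *closure* $\mathbf F$ of $(X,Y)$ is the least set that contains $\mathit{Ch}(X)\cap\mathit{An}(Y)$ and obeys two rules:

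- **(F1)** Every parent of a member, other than $X$, is a member.
- **(F2)** Every child in $\mathit{An}(Y)$ of an unobserved member is a member.

**Lemma 1.** *Let $X\in\mathit{An}(Y)$. The pair $(X,Y)$ fails FD if and only if $\mathbf F$ meets $\mathit{An}(X)\cup\{Y\}$.*

*Proof.* Let $\mathbf Z$ be an FD set, and let $\mathbf B$ consist of the vertices with a directed path to $\mathbf Z$ that avoids $X$. By FD(2), $\mathbf B$ avoids $\mathit{An}(X)$. By FD(3), it avoids $Y$. By FD(1), it contains $\mathit{Ch}(X)\cap\mathit{An}(Y)$, and it clearly obeys (F1).

Suppose that an unobserved $U\in\mathbf B$ has a child $V\in\mathit{An}(Y)\setminus\mathbf B$. Since $U\notin\mathit{An}(X)$, a directed path from $V$ to $Y$ avoids $X$. Since $V\notin\mathbf B$, it also avoids $\mathbf Z$. Then $U$ is a common ancestor of $Y$ and a vertex of $\mathbf Z$ in $G_{\underline{\mathbf Z}}$ with $X$ deleted, contradicting FD(3). So $\mathbf B$ obeys (F2), and $\mathbf F\subseteq\mathbf B$.

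Conversely, let $\mathbf F$ avoid $\mathit{An}(X)\cup\{Y\}$ and put $\mathbf Z=\mathbf F\cap\mathbf R$. Within $\mathit{An}(Y)$, every edge entering $\mathbf F$ has tail $X$, and every edge leaving $\mathbf F$ has its tail in $\mathbf Z$. A directed path from $X$ to $Y$ enters and leaves $\mathbf F$, which gives FD(1). In $G_{\underline X}$, the set $\mathbf F$ is closed under parents and contains no ancestor of $X$, which gives FD(2). Finally, a path from $\mathbf Z$ to $Y$ that is open given $X$ in $G_{\underline{\mathbf Z}}$ lies in $\mathit{An}(Y)$. It must cross the boundary of $\mathbf F$ along an edge with tail $X$. Then $X$ is a non-collider on it and blocks it, so FD(3) holds. ∎

As an example, consider the graph

$$V^-\leftarrow U_0\to S\leftarrow U_1\to V^+,\qquad V^-\to X\to M\leftarrow V^+,\qquad S\to Y_1,$$

where $U_0,U_1$ are unobserved and $V^-,V^+,M$ are also parents of both $Y_1$ and $Y_2$. For $(X,Y_2)$, the closure is $\{M,V^+,U_1\}$, so $\{M,V^+\}$ is an FD set. For $(X,Y_1)$, the closure passes through $S$ and reaches $V^-$, so no FD set exists. The vertex $S$ thus acts as a switch operated by the outcome. We use such switches to encode cliques.

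Let $\Gamma$ be a graph on $[N]$, and fix $k$ *positions*. A *tuple* on a set $I$ of positions is an element of $[N]^I$. It is a *clique* if its entries at distinct positions are adjacent in $\Gamma$. We write $a\sim c$ if $a$ and $c$ agree on their common positions and $a\cup c$ is a clique.

**Definition 2.** Let $k>2w$ and $0\le d\le w$. A *$(k,w,d)$-encoding* for a criterion gives, for each $N$, a forest host with $O(N^w)$ vertices and $O(N^{w+d})$ edges, and for each $\Gamma$ a subgraph of it, such that:

1. Each host edge is present if and only if a fixed list of $O(1)$ adjacencies holds in $\Gamma$. The host and these lists are obtained by enumerating tuples in time $O(N^{w+d})$.
2. There are observed vertices $X_a$ and $Y_b$, indexed by the tuples on two disjoint sets of $w$ positions. Whenever $a\cup b$ is a clique, $(X_a,Y_b)$ fails if and only if $a\cup b$ extends to a clique on all $k$ positions.

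**Lemma 2.** *A criterion with a $(k,w,d)$-encoding is $(k/w)$-hard at density $d/w$.*

*Proof.* The graph $\Gamma$ has a $k$-clique if and only if, for some $a$ and $b$, the tuple $a\cup b$ is a clique and $(X_a,Y_b)$ fails. Computing the subgraph and this disjunction takes $O(N^{2w})$ monotone gates, or $O(N^{2w})$ time, and $2w\le k-1$.

An all-pairs circuit for the host therefore has $\Omega(N^k/\log^kN)$ gates by the Alon–Boppana theorem. Choosing $N=\Theta(n^{1/w})$ with a small enough constant gives (M). After padding with isolated vertices, an $O(n^{k/w-\varepsilon})$ algorithm detects $k$-cliques in time $O(N^{k-w\varepsilon}+N^{k-1})$, which gives (C). ∎

All our encodings share the following *frame*. Let $J$ be a set of $w$ positions. The frame has observed vertices $O$, $Y_b$ for $b\in[N]^J$, and $P_{j,u},Q_{j,u}$ for $j\in J$ and $u\in[N]$. Its edges are

$$O\to Y_b,\qquad Q_{j,b_j}\to Y_b,\qquad P_{j,u}\to Q_{j,v}\ \text{ if } uv\in E(\Gamma).$$

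There are $O(N^w+N^2)$ of them. Each encoding adds observed *core vertices*, including the treatments $X_a$. Every core vertex other than a treatment receives an edge to $O$, which makes it an ancestor of all outcomes.

Let $c$ be a tuple on a nonempty set $I$ disjoint from $J$. A *link with label $c$* between core vertices $V$ and $V'$ is a path

$$V\leftarrow U_0\to S_1\leftarrow U_1\to\cdots\to S_\ell\leftarrow U_\ell\to V'$$

with new inner vertices. The $U$-vertices are unobserved. There is one observed *switch* for each $(i,j)\in I\times J$, and its only child is $P_{j,c_i}$. This switch is an ancestor of $Y_b$ exactly when $c_ib_j\in E(\Gamma)$. Hence all switches of the link are ancestors of $Y_b$ exactly when every entry of $c$ is adjacent to every entry of $b$. In that case we call $c$, and the link, *live for $b$*.

**Theorem 1.** *For every integer $r\ge1$, the FD criterion is $(3+\frac1r)$-hard at density $\frac1r$ and $(3-\frac2{r+1})$-hard at density $0$.*

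*Proof.* We construct a $(3r+1,r,1)$-encoding. The positions are $J$, with $|J|=r$, and the residues modulo $2r+1$. For $t=0,\dots,2r+1$, let $I_t=\{t,\dots,t+r-1\}$ modulo $2r+1$. In particular, $I_{2r+1}=I_0$. Add the following to the frame:

- for each $t$ and each tuple $c$ on $I_t$, core vertices $V^-_{t,c}$ and $V^+_{t,c}$, joined by a link with label $c$;
- for $t\le 2r$, the edge $V^+_{t,c}\to V^-_{t+1,c'}$ whenever $c\sim c'$;
- for each tuple $a$ on $I_0$, core vertices $X_a,M_a$ and the edges $V^-_{0,a}\to X_a\to M_a\leftarrow V^+_{2r+1,a}$.

The host is acyclic, and its hidden edges form disjoint paths. It has $O(N^r)$ vertices. Since $|I_t\cup I_{t+1}|=r+1$, it has $O(N^{r+1})$ edges. Every $X_a$ is an ancestor of every $Y_b$.

Let $a\cup b$ be a clique, and consider the closure $\mathbf F$ of $(X_a,Y_b)$. It starts at $M_a$ and adds $V^+_{2r+1,a}$. The only parent of a vertex $V^+_{t,c}$ lies on its link. From there, (F1) and (F2) follow the link up to the first switch outside $\mathit{An}(Y_b)$, and they reach $V^-_{t,c}$ exactly when $c$ is live. From $V^-_{t,c}$, rule (F1) adds all $V^+_{t-1,c'}$ with $c'\sim c$. No other vertex enters $\mathbf F$.

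The ancestors of $X_a$ are itself, $V^-_{0,a}$, and the unobserved parent of $V^-_{0,a}$. If this parent is in $\mathbf F$, then so is $V^-_{0,a}$. By Lemma 1, the pair therefore fails if and only if $V^-_{0,a}\in\mathbf F$. This holds if and only if there are live tuples $c_t$ on $I_t$ with

$$a=c_0\sim c_1\sim\dots\sim c_{2r+1}=a.\tag{1}$$

A clique extending $a\cup b$ yields such tuples by restriction. Conversely, suppose that (1) holds. Each residue belongs to cyclically consecutive sets $I_t$, so all $c_t$ defined on it agree there. The $c_t$ thus combine into one tuple on all residues. Any two residues have cyclic distance at most $r$ and lie in some $I_t\cup I_{t+1}$, so this tuple is a clique. It is live for $b$, so its union with $b$ is a clique on all $3r+1$ positions.

Lemma 2 gives the first claim. For the second, pad these graphs with isolated vertices to $n=\Theta(N^{r+1})$. Then $m\le n$ and $N^{3r+1}=\Theta(n^{3-2/(r+1)})$. ∎

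On the hosts for density $1/r$, one search per pair attains the bound within the circuit model. Contracting each link together with its ends leaves a DAG of depth $O(r)$, and links have $O(r^2)$ vertices. Every closure therefore stabilizes after a constant number of rounds of $O(m)$ gates each, for a total of $O(n^2m)$.

Some restriction on the model is necessary, at least for dense graphs. Let $\omega$ be the matrix multiplication exponent.

**Proposition 1.** *The all-pairs problem for FD can be solved in time $n^{\omega+1+o(1)}$.*

*Proof.* Fix $Y$. Form a digraph on $\mathit{An}(Y)$ with arcs from each vertex to its parents and from each unobserved vertex to its children. For each observed $X\in\mathit{An}(Y)\setminus\{Y\}$, add a source $s_X$ with arcs to $\mathit{Ch}(X)\cap\mathit{An}(Y)$. Also add a sink $t_X$ with arcs from $Y$ and from all proper ancestors of $X$.

The closure can contain $X$ only after it contains a parent of $X$. So by Lemma 1, the pair fails if and only if $s_X$ reaches $t_X$ while avoiding $X$. Georgiadis et al. (2017) preprocess a digraph on $O(n)$ vertices in time $n^{\omega+o(1)}$ so that reachability avoiding one given vertex is decided in constant time. We do this once for each $Y$. ∎

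## 4 Faster Algorithms for the Other Criteria

The FD closure alternates between following districts and moving to parents. The other criteria inspect a single layer of districts, and this makes sharing possible.

Let $\mathit{Cf}(X)$ be the set of vertices reachable from a proper ancestor of $X$ by a directed path, possibly of length zero, that avoids $X$. Condition FD(2) says precisely that $\mathbf Z\cap\mathit{Cf}(X)=\emptyset$.

**Lemma 3.** *Let $X\in\mathit{An}(Y)$. The pair $(X,Y)$*

*(a) fails BD if and only if $\mathbf D_Y(X)$ contains a proper descendant of $X$;*

*(b) fails GFD if and only if $\mathbf D_Y(C)$ meets $\mathit{Cf}(X)\cup\{Y\}$ for some $C\in\mathit{Ch}(X)\cap\mathit{An}(Y)$.*

Part (a) is essentially known (Maathuis and Colombo 2015; Bhattacharya, Nabi, and Shpitser 2022). Part (b) expresses the separator characterization of van der Zander et al. (2026) in terms of districts. Appendix A proves both.

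Our algorithms treat small and large districts differently, as in the high/low degree method of Alon, Yuster, and Zwick (1997). For large districts we need the following subroutine, also proved in Appendix A.

**Lemma 4.** *Given a vertex set $\mathbf D$, one can decide for all $X\in\mathit{An}(\mathbf D)\setminus\mathbf D$ whether $\mathit{Cf}(X)$ meets $\mathbf D$ in total time $O(m)$.*

**Theorem 2.** *The all-pairs problem can be solved by combinatorial algorithms in time $O(nm)$ for TP, $O(n^2\sqrt m)$ for BD, and $O(\min\{n^3,n^{3/2}m\})$ for GFD.*

*Proof.* In time $O(nm)$, compute membership tables for all sets $\mathit{De}(X)$ and $\mathit{Cf}(X)$, and the districts for every $Y$. It remains to bound the work for a fixed $Y$.

For TP, one scan of the edges suffices.

For BD, test all ordered pairs of distinct vertices inside each district of size at most $\sqrt m$. This costs $O(n\sqrt m)$ in total. There are at most $n/\sqrt m$ larger districts $\mathbf D$. For each, a backward search from $\mathit{Pa}(\mathbf D)$ finds all vertices with a proper descendant in $\mathbf D$ in time $O(m)$. This also costs $O(n\sqrt m)$ in total.

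For GFD, Lemma 3(b) can be checked in time $O(n)$ per treatment, by marking the districts of its children and scanning $\mathit{Cf}(X)\cup\{Y\}$. This gives the bound $O(n^3)$.

For the other GFD bound, consider each edge $X\to C$ with $C\in\mathit{An}(Y)$ and scan $\mathbf D_Y(C)$ if it has at most $\sqrt n$ vertices. This costs $O(m\sqrt n)$. Then consider each of the at most $\sqrt n$ larger districts $\mathbf D$, with the observed vertices $X\in\mathit{Pa}(\mathbf D)$. If $Y\in\mathbf D$, the pair fails. If $X\in\mathbf D$, it also fails, because $\mathbf D$ then contains an unobserved parent of $X$. Lemma 4 decides the remaining cases. This again costs $O(m\sqrt n)$. ∎

These three exponents cannot be lowered in either of our models.

**Theorem 3.** *At every rational density $\mu\in[0,1]$, the BD criterion is $(\frac52+\frac\mu2)$-hard and the GFD criterion is $\min\{3,\frac52+\mu\}$-hard. If $\mu>0$, the TP criterion is $(2+\mu)$-hard.*

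The encodings use the frame of Section 3 and are given in Appendix B.

## 5 An Unconditional Separation

Under the combinatorial $k$-clique conjecture, Theorems 1 and 2 make FD polynomially harder than the other three criteria for combinatorial algorithms. To obtain a separation without a conjecture, we need upper bounds in the circuit model. A circuit cannot branch on the size of a district, but in a forest host a fixed decomposition serves the same purpose.

**Theorem 4.** *Every forest host has monotone circuits of size $O(n^2\sqrt m)$ for BD, $O(n^3)$ for GFD, and $O(nm+n^2\log n)$ for TP.*

*Proof.* The ancestors or descendants of a set, given as a bit vector, can be computed with $O(m)$ gates by following a topological order of the host. So all sets $\mathit{An}(Y)$, $\mathit{De}(X)$, and $\mathit{Cf}(X)$ cost $O(nm)$ gates.

Fix $Y$. Call a hidden edge *active* if it is present and its head is in $\mathit{An}(Y)$. In a tree, the vertices connected to a given set by active edges can be computed with linearly many gates, using one pass towards a root and one pass back. Applied to $\mathit{Ch}(X)\cap\mathit{An}(Y)$, this evaluates Lemma 3(b) with $O(n)$ gates per pair and proves the GFD bound.

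Now take a centroid decomposition of the host's forest. Its trees are the initial *pieces*. From each piece $\mathbf P$, remove a *center* that splits it into pieces of size at most $|\mathbf P|/2$, and recurse. For every $s$, the pieces with size in $(s,2s]$ are disjoint.

Let $\mathbf D_{\mathbf P}$ be the set of vertices of $\mathbf P$ connected to its center by active edges. All these sets together cost $O(n\log n)$ gates. The forest path between two vertices passes through the center of the smallest piece containing both. Hence two distinct vertices share a district if and only if they lie in a common $\mathbf D_{\mathbf P}$, and this smallest piece is then a witness. For TP, it follows that $O(1)$ further gates per host edge suffice.

For BD, we must find the vertices of each $\mathbf D_{\mathbf P}$ that have a proper descendant in $\mathbf D_{\mathbf P}$. If $|\mathbf P|\le\sqrt m$, test all ordered pairs. Grouping sizes by powers of two gives $\sum|\mathbf P|^2=O(n\sqrt m)$ for these pieces. The same grouping shows that there are $O(n/\sqrt m)$ larger pieces. For each of them, compute the proper ancestors of the vertices in $\mathbf D_{\mathbf P}$ with $O(m)$ gates. The total is $O(n\sqrt m)$ gates per outcome. ∎

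**Corollary 1.** *Fix $\mu\in[0,1]$ and consider forest hosts with at most $n$ vertices and $n^{1+\mu}$ edges. The worst-case monotone circuit size for FD exceeds that for BD by a factor $n^{\Omega(1)}$. For $\mu=1/r$ with $r$ a positive integer, the factor is at least $n^{(1+\mu)/2}/\mathrm{polylog}\,n$. For $\mu>0$, FD is also polynomially harder than GFD.*

*Proof.* For $\mu>0$, apply Theorem 1 with $r=\lceil1/\mu\rceil$. Its exponent $3+1/r$ exceeds the exponents $(5+\mu)/2$ and $3$ of Theorem 4. For $\mu=0$, take $r=4$ in its second claim, which gives the exponent $13/5>5/2$. ∎

## 6 Conclusions

All four criteria take linear time for one pair. Over all pairs, their amortized costs in Table 1 are $m/n$ for TP, $\sqrt m$ for BD, $\min\{n,m/\sqrt n\}$ for GFD, and $m$ for FD. In the models and at the densities covered by our lower bounds, the linear-time FD algorithm leaves no room for a polynomial improvement by sharing work. The expense comes from Pearl's conditions and not from the front-door formula, whose applicability is polynomially cheaper to tabulate by Theorem 2.

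Two questions remain open. For FD, our bound is tight only at the densities $1/r$ and, up to $n^\varepsilon$, at density $0$. Between them, it is inherited from the next lower density. Moreover, we do not know whether an algebraic algorithm can solve the all-pairs FD problem on sparse graphs in time $O(n^{3-\varepsilon})$.

## Appendix A: Missing Proofs for the Algorithms of Section 4

*Proof of Lemma 3.* Write $\mathbf A=\mathit{An}(Y)$ and $\mathbf C=\mathit{Ch}(X)\cap\mathbf A$. The set $\mathit{Cf}(X)$ contains all proper ancestors of $X$, and it is closed under taking children other than $X$.

*If the obstruction is absent, a set exists.* Let $\mathbf D=\mathbf D_Y(X)$ in case (a), and $\mathbf D=\bigcup_{C\in\mathbf C}\mathbf D_Y(C)$ in case (b). Put

$$\mathbf Z=\big((\mathbf D\cup\mathit{Pa}(\mathbf D))\cap\mathbf R\big)\setminus\{X\}.$$

In both cases $Y\notin\mathbf D$, and $Y\notin\mathit{Pa}(\mathbf D)$ by acyclicity. In (a), neither $\mathbf D$ nor $\mathit{Pa}(\mathbf D)$ contains a proper descendant of $X$. In (b), we have $X\notin\mathbf D$, since otherwise $\mathbf D$ would contain an unobserved parent of $X$. As $\mathbf D$ avoids $\mathit{Cf}(X)$, so does $\mathit{Pa}(\mathbf D)$. Thus $\mathbf Z$ satisfies the first condition of the respective criterion.

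Suppose that a path $\pi$ from $X$ to $Y$ is open given $\mathbf Z$, in $G_{\underline X}$ for (a) or in $G_{\overline X}$ for (b). Then $\pi$ lies in $\mathbf A$. In case (b), disregard its first edge, which leads to $\mathbf C$. The remaining path starts in $\mathbf D$ and ends outside it, so it has a first edge that is not hidden, and this edge has an end in $\mathbf D$. Its tail is observed, lies in $\mathbf D\cup\mathit{Pa}(\mathbf D)$, and differs from $X$. The tail is therefore a non-collider of $\pi$ in $\mathbf Z$, a contradiction.

*The obstruction in (a) excludes a BD set $\mathbf Z$.* Take a path of hidden edges in $\mathbf A$ from $X$ to a proper descendant of $X$, and continue along a directed path to $Y$. This walk exists in $G_{\underline X}$, where the ancestors of $\{X,Y\}$ are still $\mathbf A$. Its directed part avoids $\mathbf Z$. Every vertex of $\mathbf Z$ on the first part is a collider between two unobserved parents, and can be bypassed in the moral graph. So $\mathbf Z$ does not separate $X$ and $Y$.

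*The obstruction in (b) excludes a GFD set $\mathbf Z$.* Take a shortest path $\sigma$ of hidden edges in $\mathbf A$ from $\mathbf C$ to $\mathit{Cf}(X)\cup\{Y\}$, with ends $C$ and $W$. We claim that it avoids $\mathit{An}(X)$.

The vertices before $W$ are outside $\mathit{Cf}(X)$, so they are not proper ancestors of $X$. The vertex $X$ is not on $\sigma$, because its predecessor would be a parent of $X$. If $W\in\{C,Y\}$, then $W$ is a proper descendant of $X$. Otherwise $W\in\mathit{Cf}(X)$ has a predecessor $V\notin\mathit{Cf}(X)\cup\{X\}$. The edge between them must be $V\to W$, so $W\notin\mathit{An}(X)$. This proves the claim.

Consequently, $\sigma$ consists of ancestors of $Y$ in $G_{\overline X}$. Prepend $X\to C$, and append a directed path from $W$ to $Y$. The appended path lies in $\mathit{Cf}(X)\cup\{Y\}$ and so avoids $\mathbf Z$. Every vertex of $\mathbf Z$ on the resulting walk is a collider whose two neighbors are unobserved or equal to $X$. Bypassing these colliders connects $X$ and $Y$ in the moral graph while avoiding $\mathbf Z$. ∎

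*Proof of Lemma 4.* Let $\mathbf B=\mathit{An}(\mathbf D)$. Let each vertex of $\mathbf B\setminus\mathbf D$ choose one child in $\mathbf B$. The chosen edges form a forest with roots $\mathbf D$. For $X\in\mathbf B\setminus\mathbf D$, let $\mathbf T_X$ consist of the vertices whose forest path to a root contains $X$. Then $\mathbf T_X\subseteq\mathit{An}(X)$ and $\mathbf T_X\cap\mathbf D=\emptyset$. We claim that $\mathit{Cf}(X)\cap\mathbf D=\emptyset$ if and only if

$$\text{every edge of }G[\mathbf B]\text{ with exactly one end in }\mathbf T_X\text{ has tail }X.\tag{2}$$

Suppose that $\mathit{Cf}(X)\cap\mathbf D=\emptyset$. Then every directed path from an ancestor of $X$ to $\mathbf D$ contains $X$. So $\mathbf T_X=\mathit{An}(X)$, and no edge enters $\mathbf T_X$. An edge leaving it with a tail other than $X$ would extend to a directed path to $\mathbf D$ that avoids $X$. Hence (2) holds.

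Conversely, (2) implies that no edge enters $\mathbf T_X$, so again $\mathbf T_X=\mathit{An}(X)$. Every directed path from $\mathbf T_X$ to $\mathbf D$ leaves $\mathbf T_X$, and by (2) it does so through $X$.

We test (2) as in the bridge-finding method of Tarjan (1974). Number the forest in preorder from the roots, so that each $\mathbf T_X$ is an interval. For each subtree, compute bottom-up the least and greatest number of a $G[\mathbf B]$-neighbor of its vertices. Condition (2) holds exactly when the interval of $\mathbf T_X$ contains the parents of $X$ and these two numbers for every subtree directly attached to $X$. The total time is $O(m)$. ∎

## Appendix B: Missing Constructions of Section 4

*Proof of Theorem 3.* Write $\mu=d/w$ with $w\ge2$ and $d$ both even. Each construction extends the frame of Section 3. The positions are $J$ together with disjoint blocks $I_0,I_1,\dots$, and $c|_i$ denotes the restriction of $c$ to $I_i$. Treatments are indexed by tuples $a$ on $I_0\cup I_1$.

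In each host, the links form trees around core vertices $T_s$, so it is a forest host. The other end of a link, if it is an ancestor of $Y_b$, lies in the district of $T_s$ exactly when the link is live for $b$. Switches and unobserved vertices are never descendants of core vertices. Throughout, we assume that $a\cup b$ is a clique.

**TP, for $d>0$.** Let $|I_0|=w-d$ and $|I_1|=|I_2|=d$, so $k=2w+d$. The core vertices are $X_a$, $M_c$ for $c$ on $I_0\cup I_2$, and $T_s$ for $s$ on $I_0$. Link $X_a$ to $T_{a|_0}$ with label $a$, and $M_c$ to $T_{c|_0}$ with label $c$. Add $X_a\to M_c$ whenever $a\sim c$. The host has $O(N^w)$ vertices and $O(N^{w+d})$ edges.

The link of $X_a$ is live. The pair $(X_a,Y_b)$ therefore fails if and only if some $c$ with $a\sim c$ is live, that is, if and only if some $a\cup b\cup c$ is a clique. This is a $(2w+d,w,d)$-encoding.

**BD.** Put $h=(w+d)/2$. Let $|I_0|=w-h$ and $|I_1|=|I_2|=h$, so $k=2w+h$. Use the vertices $X_a,M_c,T_s$ and the links as above, but omit the edges $X_a\to M_c$. Add core vertices $L_p$ for $p$ on $I_1$ and $L'_q$ for $q$ on $I_2$, with the edges

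$$X_a\to L_{a|_1},\qquad L_p\to L'_q\ \text{ if }p\sim q,\qquad L'_{c|_2}\to M_c\ \text{ if $c$ is a clique}.$$

The host has $O(N^w)$ vertices and $O(N^{2h})=O(N^{w+d})$ edges.

The only proper descendants of $X_a$ that can lie in its district are the vertices $M_c$. Such a vertex is in the district if and only if $c|_0=a|_0$ and $c$ is live. It is a descendant if and only if $a|_1\sim c|_2$ and $c$ is a clique. Together, these conditions say that $a\cup b\cup c$ is a clique. By Lemma 3(a), this is a $(2w+h,w,d)$-encoding.

**GFD.** Assume $d\le w/2$. For $\mu>1/2$, the graphs for $\mu=1/2$ have few enough edges and already give the exponent $3$. Let

$$|I_0|=\tfrac w2-d,\qquad |I_1|=\tfrac w2+d,\qquad |I_2|=\tfrac w2,\qquad |I_3|=d,$$

so $k=5w/2+d$. The core vertices are $X_a$, $T_s$ for $s$ on $I_0\cup I_3$, $M_c$ for $c$ on $I_0\cup I_2\cup I_3$, $L_p$ for $p$ on $I_1$, and $L'_q$ for $q$ on $I_2$. Link $M_c$ to $T_{c|_0\cup c|_3}$ with label $c$, and add the edges

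$$X_a\to T_s\ \text{ if }a\sim s,\qquad L_{a|_1}\to X_a,$$

$$L_p\to L'_q\ \text{ if }p\sim q,\qquad L'_{c|_2}\to M_c\ \text{ if $c$ is a clique}.$$

The host has $O(N^w)$ vertices and $O(N^{w+d})$ edges.

The children of $X_a$ are the vertices $T_s$ with $a\sim s$. The district of such a child consists of $T_s$, the vertices $M_c$ with $c$ live and extending $s$, and inner vertices of links. The set $\mathit{Cf}(X_a)$ consists of the vertices reachable from $L_{a|_1}$ without passing through $X_a$.

This set contains no child of $X_a$. Indeed, any other treatment $X_{a'}$ below $L_{a|_1}$ has $a'|_0\ne a|_0$, so its children differ from those of $X_a$. It contains $M_c$ if and only if $a|_1\sim c|_2$ and $c$ is a clique.

By Lemma 3(b), the pair thus fails if and only if there is a live clique $c$ with $a\sim(c|_0\cup c|_3)$ and $a|_1\sim c|_2$. Again, this says that $a\cup b\cup c$ is a clique. We obtain a $(5w/2+d,w,d)$-encoding.

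Lemma 2 turns the three encodings into the stated bounds. ∎
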